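\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\LARGE \bf The Critical Transmission Interval for Unstable Linear Vehicles that Can Drift Out of Radio Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a state-dependent fading channel, lost packets let a vehicle drift, and the drift causes further losses. The self-triggered design of Hu and Lemmon addresses stability while the vehicle stays in radio range. This paper drops that proviso and finds the critical minimum inter-transmission time for keeping a $q$-th moment bounded, $q\ge1$, over all causal schemes. The plant is linear, controllable and exponentially unstable. The loss probability grows with the norm of either the whole state or the position of a fully actuated vehicle. Timing is exact, the link is delay-free and acknowledged, and the input does not saturate. The critical value is $q^{-1}\max\{\theta_\infty/\lambda,\theta_0/\Gamma\}$, where $e^{-\theta_0}$ and $e^{-\theta_\infty}$ are the loss probabilities at the origin and at infinity, and $\lambda$ is the growth rate of the plant. The new exponent $\Gamma$ measures the cost of searching for a lost link, and is computed from the relative position of the unstable and controllability subspaces. Below the critical value, packets with no payload suffice. Above it, no payload is enough. If the loss probability tends to one at infinity, periodic and slotted triggers fail at every rate. For the undisturbed plant, the optimal decay exponent of the probability of leaving a large safe set is also determined.
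\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
The quality of a radio link between two vehicles depends on the same relative state that the link is used to regulate. Hu and Lemmon \cite{hu17} describe this coupling by a state-dependent exponentially bounded burstiness (SD-EBB) model. They propose a self-triggered rule that computes each transmission time from the last sampled state, with the aim of combining stochastic stability and a positive minimum inter-event time. Their analysis takes the state to remain in a region where the channel is good.

For an unstable plant, no such region is invariant. A long run of losses has positive probability, and during the run the controller's uncertainty outgrows the region. The controller then no longer knows where to move in order to hear the sensor. Such runs are rare, but rare events decide moment stability.

This paper therefore asks: \emph{how large can the minimum inter-transmission time be if the vehicle may leave radio range?}

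The answer rests on a second use of state-based triggering. During an outage the controller follows a plan that the sensor knows. The plan can carry every candidate state past the origin in turn, and the sensor can transmit just when the true state passes. The link then works at its best quality however long the outage has lasted. The price is the effort of this sweep, and its exact growth rate determines the answer.

\subsection{Related Work and Contributions}
Suppose packets are sent every $\Delta$ seconds and lost independently with a constant probability $e^{-\theta}$. With large packets, the classical threshold for a $q$-th moment is $q\lambda\Delta=\theta$, where $\lambda$ is the growth rate of the plant \cite{sinopoli,gupta,sahai}. Event-triggered designs for this channel are given in \cite{talla}.

For losses that depend on the plant state, the closest results are the sufficient conditions of \cite{hu15,hu17}. In \cite{quevedo,hu17b,hutamba} the channel depends on a finite-state environment, so it does not keep deteriorating as the plant state grows. Recent information bounds for nonlinear observations \cite{li26} are expressed through the expansion rate of the unstable modes. None of these works determines the threshold when the plant can carry itself out of range.

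Several ingredients below are borrowed. That triggering times carry information is known from \cite{kofman,khojasteh}, and the shrinking uncertainty radius is the zooming idea of \cite{brockett}. The sweep is related to random search \cite{koopman} and to traveling salesman problems with dynamics \cite{savla,adler}, which use anisotropic reachable boxes at several scales. The cost of fast steering goes back to \cite{seidman}. In those touring problems the targets are fixed points of a bounded region. Here they move with the flow and fill a set whose axes grow at different exponential rates.

The results concern controllable, exponentially unstable linear plants with an ideal clock and delay-free acknowledgements. The channel depends on the whole state or on the position of a fully actuated vehicle. The contributions are as follows.
\begin{itemize}
\item The critical inter-transmission time for every moment $q\ge1$ is found, with or without a cost on the input. The converse covers all causal randomized schemes. Only the case of equality is left undecided.
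\item The threshold involves an explicit search exponent $\Gamma$. Unlike the classical threshold, it depends on the input matrix and can grow with the number of \emph{stable} poles.
\item When the link dies at infinity, periodic and slotted triggers cannot keep any such moment bounded. For small disturbances a self-triggered scheme reaches the optimal threshold.
\item Without disturbance, the least probability of exceeding a level $M$ is $M^{-\kappa+o(1)}$, with $\kappa$ explicit.
\end{itemize}

Sections \ref{s:sys}--\ref{s:ass} give the model, the problem and the assumptions. Section \ref{s:main} states the results, Section \ref{s:ex} evaluates them for a leader-follower pair, and Section \ref{s:con} concludes. The longer proofs are in the Appendix.

\textbf{Notations}. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $a^+=\max\{a,0\}$. The letters $K,c$ denote positive constants that may change from line to line, and $K_t$ denotes a factor of the form $K(1+t)^K$. The constants may depend on fixed parameters, but not on $t$. A subset of $X$ is an $r$-net if every point of $X$ is within distance $r$ of it.

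\section{System Description}\label{s:sys}
\subsection{Vehicular Dynamics}
The tracking error $x\in\R^n$ obeys
\begin{equation}\label{plant}
\dot x=Ax+Bu+w,\qquad |x(0)|\le U,\quad |w(t)|\le W .
\end{equation}
The bounds $U>0$ and $W\ge0$ are known at both ends of the link. The initial state and the measurable function $w$ are unknown to the controller.

\subsection{State-dependent Fading Channel}
A transmission at time $t_k$ delivers a random number $R_k$ of blocks without delay. Given everything that precedes its outcome,
\begin{equation}\label{chan}
\Pr\{R_k=0\mid\text{past}\}=e^{-\theta(|Cx(t_k)|)} .
\end{equation}
The matrix $C$ selects the variables that affect the link. The function $\theta:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing. Write $\theta_0=\theta(0)>0$ and $\theta_\infty=\lim_{s\to\infty}\theta(s)$.

If $R_k\ge1$, the controller observes the arrival time and the delivered content. If $R_k=0$, it observes nothing, not even that an attempt was made. As in \cite{hu17}, the sensor learns the outcome at once through a noiseless acknowledgement.

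\begin{example}
The SD-EBB model of \cite{hu17}, read conditionally on the past, requires $\Pr\{R_k\le h-\sigma\}\le e^{-\gamma\sigma}$ for $0\le\sigma\le h$, where $h$ and $\gamma$ are continuous decreasing functions of $|x(t_k)|$. Taking $\sigma=h$ gives \eqref{chan} with ``$\le$'', $C=I$ and $\theta=h\gamma$. The positive results below use only this inequality. Conversely, the channel that satisfies \eqref{chan} and otherwise delivers more than $h(0)$ blocks is an SD-EBB channel. The thresholds below are therefore also the worst-case thresholds for the SD-EBB class.
\end{example}

\subsection{Event Generator and Remote Controller}
A \emph{$\Delta$-scheme} consists of measurable causal rules for the sensor and the controller. They may share a random seed that is independent of $x(0)$ and of the channel randomness. The sensor chooses packet contents and times, subject to
\[
t_{k+1}-t_k\ge\Delta>0 ,
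\]
from the seed, the history of $x$ and the acknowledgements. The controller chooses a locally integrable input from the seed and the received packets. No limit is placed on packet length.

A scheme is \emph{self-triggered} if the sensor measures the state only at time $0$ and at its transmissions, so that $t_{k+1}$ is fixed once the outcome at $t_k$ is known. A packet is \emph{empty} if only its arrival is used.

A scheme is \emph{clocked} if, up to the first reception, it transmits only at times in a set $G$ that depends on the seed alone and has a uniformly bounded number of points in each unit interval. This includes periodic rules, rules driven only by acknowledgements, and all state-dependent triggers confined to a fixed grid of slots.

\section{Problem Formulation}
For $j\in\{0,1\}$ put
\[
g_j(t)=|x(t)|+j\,|u(t)| .
\]
The index $j$ records whether the input is charged.

\begin{definition}
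Fix $j$, $\Delta$ and $q\ge1$.
\begin{itemize}
\item[\textbf{E}] A $\Delta$-scheme is \emph{stabilizing} if $\E\,g_j(t)^q$ is bounded uniformly in $t$ and in the admissible $x(0)$ and $w$.
\item[\textbf{P}] For $W=0$, the \emph{optimal risk} at level $M$ is
\[
\pi_j(M)=\inf\sup_{|x(0)|\le U}\Pr\Big\{\esssup_{t\ge0}g_j(t)>M\Big\},
\]
where the infimum is over all $\Delta$-schemes.
\end{itemize}
\end{definition}

The problem is to find the values of $\Delta$ for which a stabilizing scheme exists, and the rate at which $\pi_j(M)$ decays.

\begin{remark}
The choice $(j,q)=(0,1)$ corresponds to boundedness in expectation in \cite{hu17}. The choice $(1,2)$ asks for a bounded linear-quadratic cost rate.
\end{remark}

\section{Assumptions}\label{s:ass}
The following two assumptions hold throughout.

\begin{assumption}\label{a1}
The pair $(A,B)$ is controllable, and the largest real part $\lambda$ of an eigenvalue of $A$ is positive.
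\end{assumption}

\begin{assumption}\label{a2}
One of the following holds.
\begin{itemize}
\item[(F)] \emph{Full-state fading:} $C=I$.
\item[(P)] \emph{Position fading:} for some $\nu\ge2$ the undisturbed plant is $y^{(\nu)}=\sum_{l<\nu}A_ly^{(l)}+u$, with a vector position $y$, state $x=(y,\dot y,\dots,y^{(\nu-1)})$ and $Cx=y$.
\end{itemize}
\end{assumption}

\begin{remark}
Case (F) is the dependence used in the SD-EBB model and puts no further condition on the plant. Case (P) describes path loss for a vehicle driven by forces ($\nu=2$) or through an engine lag ($\nu=3$).
\end{remark}

\section{Main Results}\label{s:main}
Let $\mathcal V_0=\{0\}$ and $\mathcal V_k=\operatorname{Im}[B,AB,\dots,A^{k-1}B]$. Let $\mathcal E_s$ be the real spectral subspace of $A$ for the eigenvalues with real part greater than $s$. Define
\begin{equation}\label{Hk}
H_k=\int_0^\infty\big(\dim(\mathcal V_k+\mathcal E_s)-\dim\mathcal V_k\big)\,ds .
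\end{equation}
Thus $H_0$ is the sum of the positive real parts of the eigenvalues, and $H_k$ is the part of this sum that remains modulo $\mathcal V_k$. The \emph{search exponent} is
\begin{equation}\label{Gamma}
\Gamma_j=\begin{cases}
\max\big\{\lambda,\ \max\limits_{0\le k<n}(k+j)H_k\big\}&\text{in (F)},\\[2mm]
\lambda+(\nu-1+j)(H_{\nu-1}-\lambda)&\text{in (P)}.
\end{cases}
\end{equation}

Any two chains of subspaces admit a common adapted basis. Fix a basis $b_1,\dots,b_n$, integers $0\le k_i<n$ and reals $\mu_i$ such that, for all $k$ and $s$,
\[
\mathcal V_k=\operatorname{span}\{b_i:k_i<k\},\quad
\mathcal E_s=\operatorname{span}\{b_i:\mu_i>s\}.
\]
Then $H_k=\sum_{k_i\ge k}\mu_i^+$. Write $v_i$ for the coordinates of $v$ in this basis, and put $P_kv=\sum_{k_i\ge k}v_ib_i$.

In case (P), $\ker C=\mathcal V_{\nu-1}$ contains no nonzero invariant subspace. Hence some index $i_0$ has $k_{i_0}=\nu-1$ and $\mu_{i_0}=\lambda$. In particular $H_{\nu-1}\ge\lambda$, and $\Gamma_j\ge\lambda$ in both cases.

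Three lemmas precede the theorems. The first describes how uncertainty spreads.

\begin{lemma}\label{l:spread}
Let $x_0$ be uniform on the ball of radius $U$, and fix $\rho>0$. For all $t\ge0$ and $a,v\in\R^n$,
\begin{align}
|(e^{At}v)_i|&\le K_te^{\mu_it}|v|,\label{coord}\\
\Pr\{|P_k(e^{At}x_0+a)|\le\rho\}&\le K_te^{-H_kt},\label{small}\\
\Pr\{|e^{At}x_0+a|>ce^{\lambda t}\}&\ge3/4 .\label{large}
\end{align}
\end{lemma}
\begin{IEEEproof}
The $i$th coordinate vanishes on the invariant subspace $\mathcal E_{\mu_i}$, which gives \eqref{coord}.

The vector $b_i$ involves only eigenvalues with real part at least $\mu_i$, so $|e^{-At}b_i|\le K_te^{-\mu_it}$. Consider the vectors $e^{-At}\sum\alpha_ib_i$, summed over the $i$ with $k_i\ge k$ and $\mu_i>0$, where $\alpha_i\in D\mathbb Z$ and $|\alpha_i|\le e^{\mu_it}/K_t$. For a suitable $K_t$ they have norm at most $U$, and there are at least $e^{H_kt}/K_t$ of them. For a large constant $D$, they translate the set of $x_0$ in \eqref{small} to disjoint subsets of the ball of radius $2U$. Comparing volumes gives \eqref{small}.

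Finally, $\|e^{At}\|\ge e^{\lambda t}$, and the component of $x_0$ along a top right singular vector of $e^{At}$ has a bounded density. This gives \eqref{large}.
\end{IEEEproof}

A \emph{trajectory} is a solution $(z,u)$ of $\dot z=Az+Bu$. A \emph{loop} is a trajectory whose state vanishes at both ends of its interval, and its \emph{size} is $\sup(|z|+j|u|)$. The next two lemmas show that, after an outage of length $t$, an effort of $e^{\Gamma_jt+o(t)}$ is necessary and sufficient to bring the vehicle through radio range.

\begin{lemma}\label{l:lower}
Let $x_0$ and $\rho$ be as in Lemma \ref{l:spread}. There is an integer $d\ge1$ with the following property. For every deterministic trajectory on $I=[t,t']$, $0\le t\le t'\le t+1$, and every
\[
M\ge\max_{s\in I}\|e^{As}\|+\int_I(|z|+j|u|)\,ds,
\]
one has, with $K_t$ independent of the trajectory and of $M$,
\[
\Pr\Big\{\min_{s\in I}|C(e^{As}x_0+z(s))|\le\rho\Big\}\le K_t\big(Me^{-\Gamma_jt}\big)^{1/d}.
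\]
\end{lemma}

\begin{lemma}\label{l:sweep}
Let $X_t$ be the set of states of \eqref{plant} at time $t$ when $u=0$ and $U=W=1$. Fix $\delta,r,\eta\in(0,1]$. For every $t\ge0$ there are a finite $r$-net $S_t$ of $X_t$, a loop $z$ on $[0,\delta]$ of size at most $Ke^{(\Gamma_j+\eta)t}$, and distinct times $s_t(v)\in[0,\delta]$, $v\in S_t$, such that
\begin{equation}\label{visit}
|C(e^{As}v+z(s))|<r\quad\text{at } s=s_t(v).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in the Appendix.
\end{IEEEproof}

\subsection{The Critical Interval and the Optimal Risk}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a1} and \ref{a2}, let $q\ge1$, $j\in\{0,1\}$ and
\begin{equation}\label{crit}
\Delta^*=\frac1q\max\Big\{\frac{\theta_\infty}{\lambda},\ \frac{\theta_0}{\Gamma_j}\Big\}.
\end{equation}

(a) If $\Delta<\Delta^*$, then for all $U,W$ there is a $\Delta$-scheme with empty packets such that
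\begin{equation}\label{iss}
\E\,g_j(t)^q\le K\big(U^qe^{-ct}+W^q\big),\qquad t\ge0 .
\end{equation}
If $W=0$, then also $\E\sup_t|x(t)|^q\le KU^q$ and $x(t)\to0$ almost surely. The constants are uniform for $U,W$ in bounded sets. There is $W_0>0$, independent of $U$, such that the scheme can be chosen self-triggered when $W\le W_0$.

(b) If $\Delta>\Delta^*$, no $\Delta$-scheme is stabilizing. More strongly, for $w=0$ and $x(0)$ uniform on the ball of radius $U$, every $\Delta$-scheme has
\begin{equation}\label{blow}
\limsup_{t\to\infty}\frac1t\ln\int_t^{t+1}\E\,g_j(s)^q\,ds>0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
The two terms in \eqref{crit} correspond to waiting for a packet at the worst link quality and to searching at the best. For moment stability, no combination of the two has a larger threshold. When $\theta$ is constant, \eqref{crit} is the classical threshold. Neither the width of the coverage region nor the size of $U$ affects $\Delta^*$.
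\end{remark}

\begin{remark}
In case (F) with $B$ of rank $n$, $\Gamma_0=\lambda$ and $\Gamma_1=H_0$. In case (F) with one input and eigenvalues ordered by decreasing real part,
\[
\Gamma_1=\max_{1\le l\le n}\,(n-l+1)\sum_{i\le l}(\operatorname{Re}\lambda_i)^+ .
\]
Indeed, identify $p(A)B$ with the polynomial $p$ of degree below $n$. Then $\mathcal V_k$ consists of the polynomials of degree below $k$, and an invariant subspace of dimension $m$ consists of the multiples of a polynomial of degree $n-m$. The integrand in \eqref{Hk} is therefore $\min\{\dim\mathcal E_s,n-k\}$. With a single unstable pole this gives $\Gamma_1=n\lambda$. Every stable actuator lag whose state affects the channel thus adds $\lambda$ to the exponent, however fast the lag is.
\end{remark}

\begin{theorem}\label{t:clock}
Under Assumptions \ref{a1} and \ref{a2}, every clocked $\Delta$-scheme with $\Delta>\theta_\infty/(q\lambda)$ satisfies \eqref{blow} for $w=0$ and $x(0)$ uniform on the ball of radius $U$. In particular, if $\theta_\infty=0$, no clocked scheme is stabilizing for any $\Delta>0$.
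\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{t:risk}
Under Assumptions \ref{a1} and \ref{a2}, with $W=0$ and any $\Delta>0$,
\begin{equation}\label{risk}
\lim_{M\to\infty}\frac{-\ln\pi_j(M)}{\ln M}
=\frac1\Delta\Big(\frac{\theta_\infty}{\lambda}+\frac{\theta_0-\theta_\infty}{\Gamma_j}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
Here a combination does help, because the scheme may be tuned to $M$. It searches until the sweep would exceed the level $M$, and then it waits.
\end{remark}

\subsection{Design of the Event Generator and the Controller}\label{s:design}
Fix $\delta,r,\eta\in(0,1]$ and put $\Delta'=\Delta+\delta$. The scheme runs in cycles that start at times $0=T_0<T_1<\cdots$. Cycle $i$ has the radius
\[
U_i=\max\{2^{-i}U,\ 2\Lambda W\},
\]
with $\Lambda$ specified below. The \emph{age} is the time since the start of the cycle. A window of length $\delta$ opens at each age $a=l\Delta'$, $l=1,2,\dots$, and is designated in advance as \emph{active} or \emph{passive}.
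\begin{enumerate}
\item In an active window the controller applies $U_i$ times the input of the loop in Lemma \ref{l:sweep} for $t=a$. In passive windows and between windows it applies zero.
\item The sensor forms a value $\tilde x$ of the state at the opening of the window. It picks $v\in S_a$ with $|\tilde x-U_iv|\le U_ir$ and sends an empty packet at age $a+s_a(v)$.
\item If the packet arrives, its time identifies $v$. After completing the window, the controller applies for one time unit the minimum-energy input that steers $U_ie^{A\delta}v$ to zero. The next cycle then starts.
\end{enumerate}
In the \emph{measured} variant, $\tilde x$ is the true state. In the \emph{self-triggered} variant, it is predicted with $w=0$ from the state at the last transmission, or at time $0$. In both, transmissions are at least $\Delta$ apart.

\begin{proposition}\label{p:cycle}
There is $\Lambda\ge1$, depending only on $A$ and $\Delta$, such that for $r\le1/(4\Lambda)$ both variants are well defined and have the following properties.

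(i) $|x(T_i)|\le U_i$.

(ii) At a transmission in an active window, $|Cx|\le\Lambda(U_ir+\delta W)$ in the measured variant, and $|Cx|\le\Lambda(U_ir+W)$ in the self-triggered variant.

(iii) At age $a$,
\[
g_j\le K_*U_i\big(e^{(\lambda+\eta)a}+e^{(\Gamma_j+\eta)a'}\big),
\]
where $a'\le a$ is the opening age of the latest active window of the cycle, or $0$ if there is none. The constant $K_*$ is independent of $U$, $W$, $i$ and the choice of active windows.
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Leader-Follower Formation Control}\label{s:ex}
Let the position error $y\in\R^p$ of a follower satisfy
\[
\ddot y=\omega^2y+u,\qquad\omega>0,
\]
and let the leader measure $(y,\dot y)$ and report over a link with $\theta_\infty=0$. For $0\le s<\omega$, the subspace $\mathcal E_s=\{(y,\omega y)\}$ meets $\mathcal V_1$ only at zero. Hence $\lambda=\omega$ and $H_0=H_1=p\omega$. Formula \eqref{Gamma} gives
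\[
\Gamma_1=(2p-1)\omega\ \text{ in (P)},\qquad \Gamma_1=2p\omega\ \text{ in (F)} .
\]

Table \ref{tab} evaluates the thresholds for a quadratic cost. Under position fading, limited range does not lower the threshold on a line. It multiplies the required transmission rate by three in the plane and by five in space.

\begin{table}[h]
\centering
\caption{Critical interval in seconds for $q=2$, $j=1$, $\omega=1\,\mathrm{s}^{-1}$ and loss probability $0.1$ at the origin}\label{tab}
\begin{tabular}{lccc}
\hline
 & $p=1$ & $p=2$ & $p=3$\\
\hline
Constant loss probability & 1.151 & 1.151 & 1.151\\
Position fading & 1.151 & 0.384 & 0.230\\
Full-state fading & 0.576 & 0.288 & 0.192\\
Either fading, clocked trigger & 0 & 0 & 0\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s:con}
For controllable, exponentially unstable linear plants under full-state or position fading, this paper determined the critical transmission interval and, without disturbance, the optimal risk exponent. Both are governed by the cost of searching for the link. The schemes that approach these limits use sweeps of unbounded speed and timing of unbounded precision. Theorem \ref{t:clock} shows that no fixed grid of slots can replace such timing when the link dies at infinity. The case $\Delta=\Delta^*$, general matrices $C$, and nonlinear plants are not treated.

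\begin{thebibliography}{99}
\bibitem{hu17} B.~Hu and M.~Lemmon, ``Self-triggering in vehicular networked systems with state-dependent bursty fading channels,'' arXiv:1708.02347, 2017.
\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{gupta} V.~Gupta, B.~Hassibi, and R.~M. Murray, ``Optimal LQG control across packet-dropping links,'' \emph{Systems \& Control Letters}, vol.~56, 2007.
\bibitem{sahai} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{talla} P.~Tallapragada, M.~Franceschetti, and J.~Cort\'es, ``Event-triggered second-moment stabilization of linear systems under packet drops,'' arXiv:1609.02963, 2016.
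\bibitem{hu15} B.~Hu and M.~D. Lemmon, ``Distributed switching control to achieve almost sure safety for leader-follower vehicular networked systems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{quevedo} D.~E. Quevedo, A.~Ahl\'en, and K.~H. Johansson, ``State estimation over sensor networks with correlated wireless fading channels,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{hu17b} B.~Hu, Y.~Wang, P.~Orlik, T.~Koike-Akino, and J.~Guo, ``Co-design of safe and efficient networked control systems in factory automation with state-dependent wireless fading channels,'' arXiv:1708.06468, 2017.
\bibitem{hutamba} B.~Hu and T.~A. Tamba, ``Co-design of optimal transmission power and controller for networked control systems under state-dependent Markovian channels,'' arXiv:2011.13980, 2020.
\bibitem{li26} M.~Li, F.~Liu, Y.~Xiong, J.~Xu, and T.~Liu, ``Sensing-limited control of noiseless linear systems under nonlinear observations,'' arXiv:2601.12782, 2026.
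\bibitem{kofman} E.~Kofman and J.~H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.
\bibitem{khojasteh} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594, 2016.
\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{koopman} B.~O. Koopman, \emph{Search and Screening}, Operations Evaluation Group Report 56, 1946.
\bibitem{savla} K.~Savla, F.~Bullo, and E.~Frazzoli, ``Traveling salesperson problems for a double integrator,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{adler} A.~Adler, O.~Gal, and S.~Karaman, ``Agility and target distribution in the dynamic stochastic traveling salesman problem,'' arXiv:2302.00243, 2023.
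\bibitem{seidman} T.~I. Seidman, ``How violent are fast controls?'' \emph{Math. Control Signals Systems}, vol.~1, 1988.
\bibitem{brunovsky} P.~Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol.~6, 1970.
\bibitem{alon} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{l:lower}]
Put $x(s)=e^{As}x_0+z(s)$ and $\phi(s)=\|e^{As}\|+|z(s)|+j|u(s)|$. Then $\int_I\phi\le M$ and $M\ge e^{\lambda t}$. For any integer $N\ge1$, the interval $I$ can be cut into at most $2N$ pieces, each with length at most $1/N$ and with $\int\phi\le M/N$. The pieces do not depend on $x_0$.

\emph{Case (F).} If $\Gamma_j=\lambda$, the claim is trivial. Otherwise $\Gamma_j=dH_k$ for some $k$, with $d=k+j\ge1$. Let $f=P_kx$. Since $P_kA^lB=0$ for $l<k$,
\[
f^{(l)}=P_kA^lx\quad(l\le k),\qquad f^{(k+1)}=P_kA^k(Ax+Bu).
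\]
Thus $|f^{(l)}|\le K|x|$ for $l<d$, and $|f^{(d)}|\le K\phi$.

Take $N=\lceil M^{1/d}\rceil$. Suppose $|x(s)|\le\rho$ at a point of a piece with left end $a$. Taylor's formula about $s$ gives
\[
|f(a)|\le K\rho+KN^{1-d}M/N\le K .
\]
By \eqref{small}, this has probability at most $K_te^{-H_kt}$. Summing over the pieces proves the claim.

\emph{Case (P).} Put $d=\nu-1+j$, $H=H_{\nu-1}$, $y=Cx$ and $\zeta=Cz$. Then $|\zeta^{(d)}|\le K\phi$. Choose $L=K_te^{\lambda t}$ at least as large as $e^{\lambda t}$ and $2\rho+U\max_I\|e^{As}\|$. Then $|\dot y|\le L+|\dot\zeta|$, and $|y|\le2\rho$ implies $|\zeta|\le L$.

If $\min_I|y|\le\rho$, then either $|y(t)|\le2\rho$ or $\int_I|\dot y|\mathbf 1\{|y|\le2\rho\}\ge\rho$. Markov's inequality and \eqref{small} bound the probability by
\[
K_te^{-Ht}(L+\ell),\qquad \ell=\int_I|\dot\zeta|\,\mathbf 1\{|\zeta|\le L\}\,ds .
\]

Take $N=\lceil(Me^{-\lambda t})^{1/d}\rceil$. On each piece, $\zeta$ is its Taylor polynomial of degree $d-1$ at the left end, plus a remainder. The remainder starts at zero and has total variation at most $KMN^{-d}\le KL$. Where $|\zeta|\le L$, the polynomial therefore has norm at most $KL$. Each of its coordinates has at most $d$ intervals of monotonicity, so its length over these times is at most $KL$. Hence $\ell\le KNL$, and the probability is at most
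\[
K_te^{-(H-\lambda)t}(Me^{-\lambda t})^{1/d}=K_t(Me^{-\Gamma_jt})^{1/d}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:sweep}]
Let $S_t$ be a maximal $r$-separated subset of $X_t$. It is enough to obtain \eqref{visit} at some time for each $v$. The inequality is strict, so the times can then be perturbed to be distinct. For bounded $t$, controllability lets us visit the points one at a time at bounded cost. Assume from now on that $t$ is large.

By \eqref{coord}, $X_t$ lies in the box
\[
\mathcal B=\{v:|v_i|\le L_i\ \text{for all } i\},\qquad L_i=K_te^{\mu_i^+t},
\]
with one common factor $K_t\ge1$. Hence $\#S_t\le K\prod_iL_i$. Since $e^{As}b_i$ is spanned by the $b_l$ with $\mu_l\ge\mu_i$,
\begin{equation}\label{inv}
e^{As}\mathcal B\subset K\mathcal B\qquad(|s|\le2).
\end{equation}
Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and has support in $(-1,2)$.

\emph{Case (F), Step 1: elementary loops.} Put $d_i=k_i+j\le n$. We claim that for $\tau\in(0,1]$ and $\xi\in\R^n$ there is a loop on $[-\tau,2\tau]$ that equals $-e^{As}\xi$ on $[0,\tau]$ and has size at most
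\begin{equation}\label{elem}
K\sum\nolimits_i|\xi_i|\,\tau^{-d_i}.
\end{equation}

The Brunovsk\'y form \cite{brunovsky} provides linear outputs $\psi_a$ and integers $n_a$ such that $(\psi_a^{(l)})_{l<n_a}$ are linear coordinates of the state. Any smooth functions $\psi_a$ define a trajectory, whose input is a fixed linear function of $(\psi_a^{(l)})_{l\le n_a}$. In these coordinates, $\mathcal V_k$ is given by $\psi_a^{(l)}=0$ for $l<n_a-k$.

Since $b_i\in\mathcal V_{k_i+1}$, the outputs of the free motion $e^{As}b_i$ satisfy
\[
|\psi_a^{(l)}(s)|\le K\tau^{\,n_a-k_i-1-l}\qquad(|s|\le2\tau,\ l\le n_a).
\]
Multiplying $\psi_a$ by $\chi(s/\tau)$ preserves these bounds. The resulting loop has state $O(\tau^{-k_i})$ and input $O(\tau^{-k_i-1})$. Linearity proves the claim.

\emph{Step 2: a volume inequality.} Put $V=\prod_iL_i$ and
\[
M=\max\Big\{\max_iL_i,\ \max_{1\le d\le n}\Big(\prod_{d_i\ge d}L_i\Big)^{d}\Big\}\le K_te^{\Gamma_jt}.
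\]
For $0<\sigma\le1$, let $Q(\sigma)$ be the box $|\xi_i|\le\min\{L_i,M\sigma^{d_i}\}$, and put
\[
V(\sigma)=\prod\nolimits_i\max\big\{1,\min\{L_i,M\sigma^{d_i}\}\big\}.
\]
We claim that $V(\sigma)\ge\sigma V$. If no $i$ has $M\sigma^{d_i}<L_i$, then $V(\sigma)=V$. Otherwise let $d$ be the least $d_i$ among such $i$. Then $d\ge1$, and
\[
\frac V{V(\sigma)}\le\frac{\prod_{d_i\ge d}L_i}{\max\{1,M\sigma^d\}}\le\frac{M^{1/d}}{(M\sigma^d)^{1/d}}=\frac1\sigma .
\]
Consequently a uniform point of $Q(\sigma)$ falls in any given ball of constant radius with probability at most $K/(\sigma V)$.

\emph{Step 3: nesting.} Let $m=\lceil e^{\eta t/(3n)}\rceil$. Fix an integer $J$ with $(J-1)\eta/(3n)>H_0$, so that $m^{J-1}\ge V$ for large $t$. Put $\tau_l=\delta(3m)^{-l}$ and $\sigma_l=m^{1-l}$.

From a loop $z$ on $[0,\tau]$ and vectors $\xi^1,\dots,\xi^m$, form a loop $z'$ on $[0,3m\tau]$ as follows. Extend $z$ by zero and add the elementary loop of $\xi^p$. Delay the sum by $a_p=(3p-2)\tau$, and concatenate over $p$. For $0\le s\le\tau$ and every $v$,
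\begin{equation}\label{comp}
e^{A(a_p+s)}v+z'(a_p+s)=e^{As}(e^{Aa_p}v-\xi^p)+z(s).
\end{equation}
Say that $z$ \emph{catches} $f$ if $e^{As}f+z(s)=0$ for some $s\in[0,\tau]$. By \eqref{comp}, $z'$ then catches every $e^{-Aa_p}(f+\xi^p)$.

We show for $l=J,J-1,\dots,1$ that some loop $z_l$ on $[0,\tau_l]$, of size at most $Km^{2n}M$, catches a $1$-separated set $F_l\subset K\mathcal B$ with
\[
\#F_l\ge c\,\sigma_lV .
\]
For $l=J$ take $z_J=0$ and $F_J=\{0\}$.

Given $z_{l+1}$, use the construction above with independent $\xi^p$ uniform on $Q(\sigma_l)$. Since $\sigma_l/\tau_{l+1}\le Km^2$, \eqref{elem} shows that the size grows by at most $Km^{2n}M$. The new loop catches the $N=m\,\#F_{l+1}\ge c\sigma_lV$ labelled points $e^{-Aa_p}(f+\xi^p)$, $f\in F_{l+1}$. They lie in $K\mathcal B$ by \eqref{inv}.

Count the ordered pairs of these points at distance below $1$, including the diagonal. There are at most $KN$ with the same $p$, because $F_{l+1}$ is separated. By Step 2, the expected number with different $p$ is at most $KN^2/(\sigma_lV)$. Some choice of the $\xi^p$ therefore gives at most $KN^2/(\sigma_lV)$ pairs in all. By Tur\'an's theorem \cite{alon}, a graph with $N$ vertices and $E$ edges has an independent set of size at least $N^2/(N+2E)$. This yields $F_l$. The number of steps is fixed, so the constants do not depend on $t$.

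\emph{Step 4: covering.} Apply the construction once more to $z_1$, with independent $\xi^p$ uniform on $K'\mathcal B$ for a large constant $K'$. The result is a loop on $[0,\delta]$. By \eqref{elem} its size is at most $Km^{2n}M\le Ke^{(\Gamma_j+\eta)t}$.

Fix $v\in S_t$ and put $r'=re^{-\|A\|}/3$. By \eqref{comp}, \eqref{visit} holds at some time if $e^{Aa_p}v-\xi^p$ is within $r'$ of $F_1$. The favourable values of $\xi^p$ form $\#F_1\ge cV$ disjoint balls of radius $r'$, all inside $K'\mathcal B$. Each $p$ thus succeeds independently with probability at least $c$. The probability that some $v$ is missed is at most $Km^{J-1}(1-c)^m$, which is below $1$ for large $t$.

\emph{Case (P).} Put $b=b_{i_0}$ and $L=L_{i_0}=\max_iL_i$. Now let $V=\prod_{k_i=\nu-1}L_i\ge L$. Note that $Cb\ne0$. Let
\[
N=\lceil e^{\eta t/(2\nu)}V/L\rceil,\quad \tau=\delta/(3N),\quad a_p=(3p-2)\tau .
\]
Take independent $\xi^1,\dots,\xi^N$ uniform on $K'\mathcal B$. Define a loop through its position, for $-\tau\le s\le2\tau$, by
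\[
Cz(a_p+s)=-\chi(s/\tau)\,Ce^{As}(\xi^p+Lbs/\tau).
\]
The $l$th derivative of the position is $O(L\tau^{-l})$. The size is therefore at most $KLN^{\nu-1+j}\le Ke^{(\Gamma_j+\eta)t}$.

Fix $v\in S_t$ and $p$. At time $a_p+s$, $0\le s\le\tau$, the vector in \eqref{visit} is
\[
Y(s)=Ce^{As}\big(e^{Aa_p}v-\xi^p-Lbs/\tau\big).
\]
By \eqref{inv}, $Ce^{As}\mathcal B$ is covered by $KV$ sets of diameter below $r$. One of them has a preimage in $\mathcal B$ of volume at least $c\operatorname{vol}(\mathcal B)/V$. Subtracting a point of this preimage shows that $\{f\in2\mathcal B:|Ce^{As}f|<r\}$ has at least that volume. For large $K'$ it follows that $\Pr\{|Y(s)|<r\}\ge c/V$ for each $s$. The expected time for which $|Y|<r$ is thus at least $c\tau/V$.

On the other hand, $\dot Y=-(L/\tau)Cb+O(L)$, and $\tau\to0$ as $t\to\infty$. For large $t$ the component of $Y$ along $Cb$ is therefore monotone with speed at least $cL/\tau$, and the time for which $|Y|<r$ never exceeds $K\tau/L$. Hence pass $p$ achieves \eqref{visit} with probability at least $cL/V$.

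All $N$ passes miss $v$ with probability at most $\exp(-ce^{\eta t/(2\nu)})$. Since $\#S_t$ grows only exponentially in $t$, some choice of the $\xi^p$ misses no point.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}]
\emph{(a)} We use the scheme of Section \ref{s:design} and Proposition \ref{p:cycle}.

Suppose first that $\Delta<\theta_0/(q\Gamma_j)$. Make all windows active. Choose $\rho,\delta,\eta>0$ so that $\vartheta=\theta(\rho)$ and $\beta=\Gamma_j+\eta$ satisfy
\begin{equation}\label{gap}
\vartheta/\Delta'>q\beta .
\end{equation}
Then decrease $\delta$ and $r$ until the bound in Proposition \ref{p:cycle}(ii) is at most $\rho$. In the measured variant this is always possible. In the self-triggered variant it is possible when $W\le W_0=\rho/(2\Lambda)$.

If instead $\Delta<\theta_\infty/(q\lambda)$, make all windows passive and arrange \eqref{gap} with $\vartheta=\theta_\infty$ and $\beta=\lambda+\eta$.

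In both cases each packet is lost with conditional probability at most $e^{-\vartheta}$, and $g_j\le KU_ie^{\beta a}$ at age $a$. Let $D_i=T_{i+1}-T_i\ge1$, and let $\mathcal F_i$ be the history up to $T_i$. Then
\begin{equation}\label{tail}
\Pr\{D_i>a\mid\mathcal F_i\}\le Ke^{-\vartheta a/\Delta'} .
\end{equation}
Splitting according to the cycle that contains $t$ and using \eqref{gap},
\[
\E\,g_j(t)^q\le K\sum\nolimits_iU_i^q\,\E\big[e^{-c(t-T_i)}\mathbf 1\{T_i\le t\}\big].
\]
By \eqref{tail}, $c$ can be decreased until $\E[e^{cD_i}\mid\mathcal F_i]\le3/2$. Now $U_i^q\le2^{-i}U^q+(2\Lambda W)^q$. The first term contributes at most $KU^qe^{-ct}\sum_i(3/4)^i$. The second contributes at most $KW^q$, because the $T_i$ are at least $1$ apart. This proves \eqref{iss}.

If $W=0$, \eqref{gap} and \eqref{tail} also give
\[
\E\sum\nolimits_i\ \sup_{T_i\le t\le T_{i+1}}|x(t)|^q\le KU^q,
\]
which implies the two remaining claims. One choice of parameters serves all $U,W$ below given bounds.

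\emph{(b)} Let $w=0$ and let $x_0=x(0)$ be uniform on the ball. Given the seed, let $u^0$ be the input applied if nothing is ever received, and let $z$ be its response from zero. Neither depends on $x_0$. Put
\[
x^0(t)=e^{At}x_0+z(t),\qquad g^0=|x^0|+j|u^0| .
\]
Let $t_k^0$ be the times chosen by the sensor when it sees $x^0$ and every attempt fails. The closed loop agrees with these objects until the first reception. Given $x_0$ and the seed, nothing is received in $[0,t]$ with probability
\begin{equation}\label{out}
\exp\Big(-\sum_{t_k^0\le t}\theta(|Cx^0(t_k^0)|)\Big)\ge e^{-\theta_0(1+t/\Delta)} .
\end{equation}

Since $\theta_\infty<q\lambda\Delta$, fix $\rho$ with $\theta(\rho)<q\lambda\Delta$. Suppose that \eqref{blow} fails. As $\theta_0<q\Gamma_j\Delta$, \eqref{out} and Jensen's inequality give, for all large $t$,
\[
\int_t^{t+1}\E\,g^0(s)\,ds\le Ke^{(\Gamma_j-c)t}.
\]
The symmetry of $x_0$ gives
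\[
\E|x^0(s)|\ge\max\{\E|z(s)|,\ \E|e^{As}x_0|\},
\]
and $\E|e^{As}x_0|\ge c\|e^{As}\|$. The least $M$ allowed in Lemma \ref{l:lower} on $[t,t+1]$ therefore has mean at most $Ke^{(\Gamma_j-c)t}$.

Apply that lemma given the seed, and then Jensen's inequality. The probability that $|Cx^0|\le\rho$ somewhere in $[t,t+1]$ is at most $K_te^{-ct/d}$. This is summable over integers $t$, so for some $t_0$,
\begin{equation}\label{away}
\Pr\{|Cx^0(t_k^0)|>\rho\ \text{whenever } t_k^0\ge t_0\}\ge3/4 .
\end{equation}
Combining \eqref{away}, \eqref{large} and \eqref{out},
\begin{equation}\label{grow}
\E|x(t)|^q\ge\tfrac12(ce^{\lambda t})^q\,e^{-\theta_0(1+t_0/\Delta)-\theta(\rho)(1+t/\Delta)} .
\end{equation}
The right side grows exponentially. This contradicts the failure of \eqref{blow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:clock}]
Use the notation of part (b) above, and fix $\rho$ with $\theta(\rho)<q\lambda\Delta$. Given the seed, $G$ and $z$ are deterministic. Apply \eqref{small} with $k=0$ in case (F) and $k=\nu-1$ in case (P). For each $t\in G$ it gives
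\[
\Pr\{|Cx^0(t)|\le\rho\mid\text{seed}\}\le K_te^{-\lambda t}.
\]
Summing over the $t\in G$ with $t\ge t_0$ gives \eqref{away} for large $t_0$. Then \eqref{grow} follows, and with it \eqref{blow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:risk}]
\emph{Upper bound on the risk.} Fix small $\rho,\delta,\eta$, and choose $r$ so that $|Cx|\le\rho$ at every transmission in an active window. For large $M$, define ages $0\le a_1\le a_2$ in cycle $i$ by
\[
2K_*U_ie^{(\Gamma_j+\eta)a_1}=M=2K_*U_ie^{(\lambda+\eta)a_2}.
\]
Make the windows that open by age $a_1$ active and the others passive. By Proposition \ref{p:cycle}(iii), $g_j\le M$ up to age $a_2$. The cycle lasts longer with probability at most
\[
Ke^{-(\theta(\rho)a_1+\theta_\infty(a_2-a_1))/\Delta'}\le K(U_i/M)^{\kappa'},
\]
where
\[
\kappa'=\frac1{\Delta'}\Big(\frac{\theta_\infty}{\lambda+\eta}+\frac{\theta(\rho)-\theta_\infty}{\Gamma_j+\eta}\Big)>0 .
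\]
Since $U_i=2^{-i}U$, summing over $i$ gives $\pi_j(M)\le KM^{-\kappa'}$. As $\rho,\delta,\eta\to0$, $\kappa'$ tends to the right side of \eqref{risk}.

\emph{Lower bound on the risk.} Fix $\rho,\eta>0$. Take any scheme and any value of the seed, and use the notation of part (b) above. Let $T'=(1+\eta)\ln M/\Gamma_j$. Define $T''$ by $ce^{\lambda T''}=M$, with $c$ from \eqref{large}. Put
\[
M'=M+U\max_{s\le T''+\Delta}\|e^{As}\|=M^{1+o(1)} .
\]
Let $T^*$ be the largest $t\le T''$ such that $|z|+j|u^0|\le M'$ almost everywhere on $[0,t]$.

Cut $[T',T^*]$, if it is nonempty, into $O(\ln M)$ intervals of length at most $1$. By Lemma \ref{l:lower}, the probability that $|Cx^0|\le\rho$ somewhere in $[T',T^*]$ is at most $M^{-\eta/d+o(1)}$, uniformly in the scheme and the seed. For large $M$, \eqref{large} then shows that with probability at least $1/2$,
\[
|Cx^0|>\rho\ \text{on }[T',T^*]\quad\text{and}\quad|x^0(T'')|>M .
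\]

On this event, suppose that all transmissions up to $T^*+\Delta/2$ are lost. Then $g_j>M$ on a set of times of positive measure. If $T^*=T''$, this follows from the continuity of $x^0$. If $T^*<T''$, then $|z|+j|u^0|>M'$ on a subset of $[T^*,T^*+\Delta/2]$ of positive measure, and $g^0>M$ there.

There are at most $2+T''/\Delta$ such transmissions, and at most $2+T'/\Delta$ of them lie outside $[T',T^*]$. By the left side of \eqref{out},
\[
\pi_j(M)\ge c\exp\Big(-\frac{\theta(\rho)T''+(\theta_0-\theta(\rho))T'}{\Delta}\Big).
\]
Take logarithms and let $M\to\infty$, then $\rho\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:cycle}]
We use induction on $i$, for all admissible disturbances at once. Property (i) holds for $i=0$.

Every loop returns to zero and $W\le U_i$. Hence the state at the opening age $a$ of a window lies in $U_iX_a$. A predicted value $\tilde x$ is the state produced when the disturbance is set to zero after the last measurement. That disturbance is admissible and leaves all earlier decisions unchanged, so $\tilde x\in U_iX_a$ as well. The point $v$ in step 2 therefore exists.

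The prediction horizon is at most $\Delta+3$. The error $\epsilon$ of $\tilde x$ is thus at most $KW$ in the self-triggered variant, and it is zero in the measured one. At offset $s$ in the window,
\[
\big|x-U_i(e^{As}v+z(s))\big|\le K(U_ir+\epsilon+\delta W),
\]
with $z=0$ if the window is passive. These constants depend only on $A$ and $\Delta$. Together with \eqref{visit}, this gives (ii) for large $\Lambda$.

After a reception, the steering input cancels $U_ie^{A\delta}v$ exactly. Enlarging $\Lambda$ if necessary,
\[
|x(T_{i+1})|\le\Lambda(U_ir+W)\le\max\{U_i/2,\ 2\Lambda W\}\le U_{i+1}.
\]
This completes the induction for (i).

Finally, the free motion, the response to the disturbance, and the steering input and its response are all at most $KU_ie^{(\lambda+\eta)a}$ at age $a$. By Lemma \ref{l:sweep}, the current loop adds at most $KU_ie^{(\Gamma_j+\eta)a'}$. This proves (iii).
\end{IEEEproof}

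\end{document}
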